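# No Vote Is an Island: Minimax Limits of Embeddings for Estimating Source Accuracy in Weak Supervision

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how much a pre-trained embedding can help weak supervision (WS) learn the accuracies of its sources. Chen et al. (2020) assume that a random pair of nearby points rarely has different labels, and their analysis of vote extension improves the standard rate by a factor of at most $\sqrt2$. We determine the best possible improvement under this pairwise assumption. Our setting has binary labels and $m$ conditionally independent sources, whose accuracies are uniform on their supports and lie in a fixed interval.

Our main result gives the minimax error on *every* fixed dataset, up to a factor $O(m^3)$ in the error and a universal constant factor in the known smoothness bound. For one source, it is exact up to a universal constant. The error is determined by the minimum cuts that separate one vote, or two votes, from all the others. It is attained by routing a multiflow among the votes. For i.i.d. data, one radius and unrestricted embeddings, we also find the worst-case rate up to universal constants. The gain over standard WS can be unbounded, but an unavoidable bias limits it.

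## 1 Introduction

In 1979, Dawid and Skene estimated the error rates of clinicians without knowing the correct answer for any patient [1]. This was possible because the clinicians assessed the same patients. Weak supervision works on the same principle: it learns the accuracy of noisy sources from their agreement on shared points. When sources overlap on only a fraction $o$ of $n$ points, the standard triplet method has error of order $1/\sqrt{no}$ [2].

Pre-trained embeddings offer a way around small overlaps. The Epoxy method of Chen et al. [3] copies votes to points within distance $r$ before fitting the label model. Its analysis uses three statistics of a random pair of points:

- the probability $q$ that the pair is within distance $r$;
- an upper bound $M$ on the chance that a close pair has different labels;
- a lower bound $L$ on the chance that a source votes on exactly one point of a close pair.

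Theorem 1 of [3] multiplies the effective sample size $no$ by $1+(2L-L^2)q$, which is at most 2.

How far can this be improved? We answer the question in two settings, for binary labels and conditionally independent sources with uniform accuracies in $[5/8,7/8]$.

First, we fix an arbitrary dataset, with any distances and any supports, and assume smoothness at any finite set of radii. An adversary has two simple ways to hide a change in accuracy. It can occasionally flip the labels around a single vote. It can also randomize the labels around two votes whose accuracies move in opposite directions. Each move spends part of the smoothness budget, at a price given by a minimum cut. We prove that these two moves account for the minimax error, up to a factor $O(m^3)$ and a constant rescaling of $M$ (Theorem 1). Whenever both moves are too expensive, the Lovász–Cherkassky multiflow theorem produces an accurate estimator.

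Second, we consider i.i.d. data with at least three sources and one radius. If $q$, $L$ and $o$ are below small absolute constants, the worst-case error over all embeddings has order
$$
\min\Big\{1,\ \frac1{\sqrt{no}},\ \frac ML+\frac1{\sqrt{nLq}}\Big\}
$$
(Theorem 2). When $M/L$ is negligible, the multiplicative gain of [3] therefore becomes an additive one, with effective sample size $n(o+Lq)$. When $M/L\ge1/\sqrt{no}$, no method gains more than a constant factor in the worst case.

Our results concern accuracy estimation, the step that produces the rate in [3]. That paper estimates the accuracies of the extended sources. We use the accuracies of the original sources, so that all methods have the same target. We do not study the prediction lift from increased coverage.

## 2 Preliminaries

We describe the sources, the smoothness assumption and the measure of error. Section 6 discusses earlier work.

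**Weak sources.** A *dataset* consists of $n$ points, a symmetric distance $d$ between their embeddings, and the supports of $m$ sources. The triangle inequality is not needed, so cosine distance is allowed.

A *vote* $v$ is a source together with a point in its support, and $V$ is the set of votes. We observe a value $\lambda_v\in\{\pm1\}$ for each vote. The labels $Y\in\{\pm1\}^n$ are hidden, and $Y_v$ denotes the label of the point carrying $v$.

Given $Y$, the values are independent, and each vote of source $j$ is correct with probability $a_j\in[5/8,7/8]$. Put $\theta_j=2a_j-1\in[1/4,3/4]$. Votes inherit parameters from their sources, so that $\mathbb E[\lambda_v\mid Y]=\theta_vY_v$. A set of points or votes is *mixed* if its labels are not all equal.

**Pre-trained embeddings.** Let $E_r$ be the set of unordered pairs of points within distance $r$. Fix a finite nonempty set $R$ of radii, each with $E_r\neq\emptyset$, and a function $M:R\to(0,\infty)$. The following is the upper Lipschitz condition of [3], with the pair drawn from the dataset.

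**Definition 1 ($M$-Lipschitzness).** A distribution of $Y$ is $M$-Lipschitz if, for every $r\in R$, a uniformly random pair in $E_r$ is mixed with probability at most $M(r)$.

The probability is over both the pair and the labels. Labels may be deterministic, or random with any dependence.

**Minimax error.** Let $\mathcal E_i(M)$ be the infimum of all $\varepsilon$ for which some estimator satisfies
$$\Pr(|\hat a_i-a_i|>\varepsilon)\le 1/4$$
for all accuracies and all $M$-Lipschitz label distributions. The estimator knows the dataset and $M$. Throughout, $c$, $C$ and the constants in $O(\cdot)$ and $\asymp$ are universal.

## 3 Estimating Source Accuracies by Routing Votes

Our estimator compares votes that are joined by paths in the neighborhood graph. The paths may be long and may pass through points on which every source abstains.

**Isolation costs.** For each radius, define the kernel
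$$K_r(x,y)=\frac{\mathbf 1\{\{x,y\}\in E_r\}}{M(r)\,|E_r|},$$
and let $\mathcal K$ be the convex hull of these kernels. For a set $U$ of points, write $K(\partial U)=\sum_{x\in U,\,y\notin U}K(x,y)$. Let $\beta_K=K(\partial\{x:Y_x=1\})$ be the total weight of mixed pairs of points. Definition 1 says exactly that
$$\mathbb E\,\beta_K\le1\qquad\text{for all }K\in\mathcal K. \tag{1}$$

The *isolation cost* of a set $S$ of votes is
$$c_K(S)=\min\{K(\partial U):\ \text{the votes carried by }U\text{ are exactly }S\}.$$
Here and below, $\min\emptyset=\infty$.

A vector $s\in\{-1,0,1\}^m$ specifies which accuracies an adversary lowers, fixes or raises. Two votes $u,v$ are *opposed* if $s_u=-s_v\ne0$. For a perturbation of size $\delta$, define
$$
\Phi(s,K,\delta)=\sum_{v:\,s_v\ne0}\min\Big\{\delta^2,\ \ \delta\,c_K(\{v\}),\ \ \min_{u\text{ opposed to }v}c_K(\{u,v\})\Big\}. \tag{2}
$$
The first term is the information that an unhidden vote reveals. The other two are the prices of the adversary's two moves.

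**Routing stage.** We assign weights to pairs of votes, which estimate products $\theta_j\theta_k$. We also assign weights to pairs accompanied by a third vote, which estimate ratios $\theta_j/\theta_k$.

**Proposition 1.** Fix $K\in\mathcal K$ and $\delta\in(0,1]$, and let $b_v=\min\{\delta^2,\delta c_K(\{v\})\}$. There are weights $w_e\ge0$ on unordered pairs $e$ of distinct votes, and weights $h_{e,z}\ge0$ for votes $z\notin e$, with the following properties. The weights do not depend on the labels or the vote values.

- (a) Every vote $v$ satisfies $\sum_{e\ni v}w_e=b_v$ and $\sum_e h_{e,v}\le3\delta^2$.
- (b) Call $e=\{u,v\}$ a *twin* if $w_e>\frac12\max\{b_u,b_v\}$. The sum $h_e=\sum_z h_{e,z}$ equals $\min\{w_e,c_K(e)\}$ for twins and $w_e$ for all other pairs.
- (c) For every labeling,
$$\sum_{e\text{ mixed}}w_e\le\delta\beta_K,\qquad \sum_{e\cup\{z\}\text{ mixed}}h_{e,z}\le7\beta_K .$$

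The factor $\delta$ appears only in the first bound of (c). The third vote can be far less reliable than the pair, because its errors cancel in a ratio.

The *type* of a pair of votes is its unordered pair of sources. For each $K$, fix weights as in Proposition 1.

> **Algorithm 1: Routed accuracy estimation**
>
> **Input:** dataset, vote values, bound $M$, target source $i$, precision $\delta$.
>
> 1. *Link* sources $j,k$ (possibly equal) if, for some $K\in\mathcal K$, the pairs of type $\{j,k\}$ have total $w$-weight at least $m^{-2}$. Using such a $K$, take the weighted average of $\lambda_u\lambda_v$ over these pairs and clip it to $[1/16,1]$. Let $\ell_{jk}$ be its logarithm.
> 2. Define the *value* of a walk $j_0,j_1,\dots$ along links as $\ell_{j_0j_1}-\ell_{j_1j_2}+\cdots$. Let $\Gamma$ be the component of $i$ in the link graph.
> 3. If $\Gamma$ has an odd cycle (a loop counts), let $\xi$ be the value of a shortest odd closed walk from $i$, and go to step 6.
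> 4. Otherwise, let $s$ be the $\pm1$ coloring of $\Gamma$ with $s_i=1$, and set $s=0$ outside $\Gamma$. Choose $K$ maximizing $\Phi(s,K,\delta)$. Write $e^+,e^-$ for the positive and negative votes of an opposed pair $e$. For each opposed type $\tau$, compute
> $$A_\tau=\sum_{e\text{ of type }\tau}\sum_z h_{e,z}\lambda_{e^+}\lambda_z,\qquad B_\tau=\sum_{e\text{ of type }\tau}\sum_z h_{e,z}\lambda_{e^-}\lambda_z .$$
> 5. Take the type $\tau=\{j,k\}$ with the largest $B_\tau$, where $s_j=1$. Let $\hat\rho$ be $A_\tau/B_\tau$ clipped to $[1/3,3]$, or $1$ if $B_\tau\le0$. In a fixed spanning tree of $\Gamma$, take the paths from $i$ to $j$ and from $i$ to $k$. Let $\xi$ be $\log\hat\rho$ plus the values of these two paths.
> 6. **Return** $\hat a_i=\frac12\big(1+\min\{1,\exp(\xi/2)\}\big)$.

With one radius, the algorithm runs in polynomial time, including the choice of $\delta$ (Appendix C.3).

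## 4 Theoretical Analysis

We first characterize the error on each dataset. We then give the worst-case rate for i.i.d. data and compare it with standard WS. Proofs are in the Appendix.

**The limit on a fixed dataset.** Define
$$
\Phi_i(\delta)=\min_{s:\,s_i=1}\ \max_{K\in\mathcal K}\Phi(s,K,\delta),\qquad
\delta_i(M)=\max\{\delta\in(0,1]:\Phi_i(\delta)\le1\}.
$$
The function $\Phi_i$ is continuous, nondecreasing and at most $|V|\delta^2$. So $\delta_i(M)$ is well defined, and $\Phi_i(\delta_i(M))=1$ whenever $\delta_i(M)<1$.

**Theorem 1.** In the model of Section 2, for every dataset, every bound $M$ and every source $i$,
$$
\frac1{16}\,\delta_i(M)\ \le\ \mathcal E_i(M)\ \le\ Cm^3\,\delta_i(4900M).
$$
If $m=1$, then $\mathcal E_1(M)\asymp\delta_1(M)$.

We have not optimized the constants or the power of $m$. Section 5 shows that some rescaling of $M$ is necessary in this statement when $m=2$. For one source and one radius, the formula is explicit.

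**Corollary 1.** Let $m=1$ and $R=\{r\}$. For each vote, count the fewest edges of $E_r$ whose removal disconnects it from all other votes. Sort these counts as $\gamma_1\ge\dots\ge\gamma_{|V|}$. Then
$$
\mathcal E_1(M)\asymp\min\Big\{1,\ \min_{1\le k\le|V|}\Big(\frac1{\sqrt k}+\frac{M(r)\,|E_r|}{\gamma_k+\dots+\gamma_{|V|}}\Big)\Big\}.
$$

**Comparison to standard WS.** Now let the $n$ points be i.i.d., together with their embeddings, labels and abstentions. Let $m\ge3$. As in [3], classes are balanced and abstentions are independent of the label. Given the sampled points and labels, vote values follow Section 2.

Fix a radius $r>0$, and call two points *close* if their distance is at most $r$. Consider all embeddings and distributions with the following properties.

1. Two independent points are close with probability at least $q$.
2. Given that they are close, their labels differ with probability at most $M$.
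3. Given that they are close, each source votes on exactly one of them with probability at least $L$.
4. Every two sources overlap with probability at least $o$.
5. In the support of the distribution, no point is close to more than $\kappa$ points that are pairwise not close.

Taking $\kappa=\infty$ removes the last condition. In Euclidean $\mathbb R^k$, it always holds with $\kappa=3^k$. Let $\mathcal E^{\rm iid}$ be the minimax error for $a_i$ over this class, with known class parameters and failure probability $1/4$.

**Theorem 2.** Let $0<q\le1/16$, $0<L\le1/8$, $0\le o\le1/4$, $M\ge0$ and $\kappa\in\{1,2,\dots,\infty\}$. Put
$$
N=nL\max\{q,\sqrt{q/\kappa}\},\qquad \psi=\min\Big\{1,\ \frac1{\sqrt{no}},\ \frac ML+\frac1{\sqrt N}\Big\}.
$$
Then $\mathcal E^{\rm iid}\ge c\psi$. If $\kappa\ge1/q$ or $nLq\ge640$, then also $\mathcal E^{\rm iid}\le C\psi$.

We make three observations.

- Embeddings can replace overlap. Even at $o=0$, the error tends to zero when $M/L\to0$ and $nLq\to\infty$.
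- The bias $M/L$ is unavoidable. Chen et al. observe that this ratio governs their bound on extended accuracy. Theorem 2 shows that it limits every method.
- Geometry matters. When $nLq\ge640$, the embedding is worth $nL\sqrt q$ samples for bounded $\kappa$, but only $nLq$ samples in the unrestricted case.

## 5 Evaluation on Constructed Datasets

We evaluate the formula on two examples, each with one radius.

### 5.1 Comparison Between One and Two Sources

Let $E_r$ be a perfect matching of the points. If one source votes everywhere, Corollary 1 gives error of order $\min\{1,n^{-1/2}+M\}$.

Now let two sources vote everywhere. No single vote can be isolated, and the two votes at a point have isolation cost $2/(Mn)$. Thus $\Phi=\min\{2n\delta^2,4/M\}$ for $s=(1,-1)$, and $\Phi\ge n\delta^2$ for the other vectors with $s_1=1$. It follows that $\delta_1(M)\le n^{-1/2}$ whenever $M<4$.

By Theorem 1, the error is $O(n^{-1/2})$ for every $M\le1/2000$. The second source removes the bias, even though a constant fraction of neighbors may disagree.

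At $M=1/2$, however, independent uniform labels are allowed. Only $\theta_1\theta_2$ is then identifiable, and the error is of constant order. So the rescaling of $M$ in Theorem 1 cannot be dropped.

### 5.2 Comparison Against Vote Extension

Nearest-neighbor extension, at any radius, uses only the votes and the distances to voted points. This can discard all the available information.

**Proposition 2.** For every $n$ divisible by 4, there is a family of one-source metric datasets, with $M=4/(3n)$, on each of which $\mathcal E_1(M)=O(n^{-1/2})$. Consider any estimator that uses only the votes and the distances to voted points. For some dataset in the family, some $M$-Lipschitz labeling and some accuracy, it errs by at least $1/8$ with probability at least $1/2$.

## 6 Related Work

**Weak supervision with embeddings** is the closest line of work. Liger [4], the successor of Epoxy, fits accuracies on parts of the embedding space and proves upper bounds under pointwise Lipschitz conditions. Embroid [5] adds votes formed from neighbors to the triplet method, which anticipates our use of a nearby third vote. Cancelling that vote's error in a ratio is the classical instrumental-variable idea. We are not aware of an earlier minimax characterization under pairwise smoothness, either for each dataset or in the worst case.

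**Crowdsourcing** studies the same source model without an embedding. Bonald and Combes [6] prove minimax bounds for a triplet estimator. Ma et al. [7] show that identifiability is governed by odd cycles in the graph of overlapping workers. Our odd walks and opposite perturbations come from their argument. Theorem 1 determines when an embedding supplies missing links, and when it resolves a link graph that remains bipartite.

**Noise estimation from neighbors** includes the consensus estimator of Zhu et al. [8], which assumes that a point and its two nearest neighbors share a label. For real-valued signals observed at every vertex of a connected graph, Madrid Padilla [9] estimates the noise variance by pairing vertices along a depth-first search. For bounded signals and noise, his rate is $n^{-1/2}$ plus the total variation divided by $n$, and he shows optimality on chains and grids under canonical scaling. Substituting $\gamma_k\ge1$ in Corollary 1 gives the binary analogue of that rate, while the corollary itself is sharp for every graph and every set of observed vertices. Hiding noise in a rough signal is a standard device in lower bounds for variance estimation [10].

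**Cuts and flows** have long been used for prediction on graphs [11, 12]. Isolating cuts were used by Dahlhaus et al. [13] to approximate multiway cut. The multiflow theorem that we rely on is due to Lovász [14] and Cherkassky [15].

## 7 Conclusion

We studied how well source accuracies can be learned from votes and a pairwise-smooth embedding. For a fixed number of sources, the cuts that isolate one or two votes determine the answer on every dataset, up to constants in the error and the smoothness bound. The sharp dependence on the number of sources remains open. So does the i.i.d. rate when $\kappa<1/q$ and $nLq$ is small.

# Appendix

Appendix A collects notation, Appendix B constructs the routing weights, and Appendix C proves the remaining results.

## A Glossary

| Symbol | Meaning |
|---|---|
| $\theta_j$ | $2a_j-1$, where $a_j$ is the accuracy of source $j$ |
| $E_r$ | Pairs of points within distance $r$ |
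| $\mathcal K$ | Convex hull of the normalized kernels $K_r$ |
| $\beta_K$ | $K$-weight of the mixed pairs of points |
| $c_K(S)$ | Cost of the cheapest cut enclosing exactly the votes $S$ |
| $b_v$ | $\min\{\delta^2,\delta c_K(\{v\})\}$ |
| $w_e,\ h_{e,z}$ | Routing weights on pairs and triples of votes |
| $\delta_i(M)$ | Largest $\delta\le1$ with $\Phi_i(\delta)\le1$ |

## B Additional Algorithmic Details

We use the following published result in its fractional form.

**Lovász–Cherkassky theorem [14, 15].** Take a finite undirected graph with nonnegative edge capacities and a set of terminals. Consider the paths that join two distinct terminals and have no terminal in their interior. These paths can be given nonnegative weights such that:

- the total weight through each edge is at most its capacity;
- for every terminal $t$, the total weight of paths ending at $t$ equals the minimum capacity of a cut separating $t$ from all other terminals.

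Such weights can be computed in polynomial time by linear programming.

### Proof of Proposition 1

**Pair weights.** Give each pair of points $x,y$ capacity $\delta K(x,y)$. For each vote, add a terminal and join it to the vote's point by a *pendant edge* of capacity $\delta^2$.

A cut isolating the terminal of $v$ either contains a pendant edge, or encloses a set of points whose only vote is $v$. Its minimum capacity is therefore $b_v$. Apply the theorem, and let $w_{uv}$ be the total weight of paths between $u$ and $v$. This gives the first part of (a).

Every path joining a mixed pair of votes crosses a mixed pair of points. Those pairs of points have total capacity $\delta\beta_K$, which gives the first part of (c).

We next construct $h$. Each contribution to $h_{e,z}$ will have a *pivot* $u\in e$, and we call the contribution *broken* if $Y_u\ne Y_z$. Pairs with $w_e=0$ receive no weight.

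**Pairs that are not twins.** If $w_e>0$ and $e$ is not a twin, choose a pivot $u\in e$ with $w_e\le b_u/2$. For $z\notin e$, set
$$h_{e,z}=\frac{w_e\,w_{uz}}{b_u-w_e}\le\frac{2w_e\,w_{uz}}{b_u}.$$
Since $\sum_{z\notin e}w_{uz}=b_u-w_e$, we have $h_e=w_e$.

For fixed $u$ and $z$, the sum of $h_{e,z}$ over pairs $e$ with pivot $u$ is at most $2w_{uz}$. Hence these pairs contribute at most $2b_z\le2\delta^2$ to $\sum_eh_{e,z}$. Their broken weight is at most the following sum over ordered pairs:
$$\sum_{(u,z):\,Y_u\ne Y_z}2w_{uz}\le4\delta\beta_K .$$

**Twins.** A twin carries more than half the weight of each of its votes, so twins are disjoint. Build a second network with capacities $K(x,y)$ between points and the same pendant edges. Merge the two terminals of each twin into one, keeping both pendant edges.

A cut isolating the terminal of a twin $e$ either contains a pendant edge, or encloses a set of points whose votes are exactly $e$. Its capacity is thus at least
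$$\min\{\delta^2,c_K(e)\}\ge\min\{w_e,c_K(e)\}.$$

Apply the theorem again. For each twin $e$ separately, scale down the weights of its paths to total $\min\{w_e,c_K(e)\}$. Each such path starts with the pendant edge of some $u\in e$, which is its pivot. It ends with the pendant edge of some $z\notin e$. Let $h_{e,z}$ be the scaled weight of the paths ending through $z$. This proves (b).

The capacity of the pendant edge of $z$ limits the contribution of twins to $\sum_eh_{e,z}$ to $\delta^2$. This completes (a).

A broken path has no interior terminal, so it crosses a mixed pair of points. Each path is used by at most two twins. The broken weight from twins is therefore at most $2\beta_K$.

**Mixed triples.** If $e\cup\{z\}$ is mixed, then either $e$ is mixed or every contribution to $h_{e,z}$ is broken. Since $h_e\le w_e$, the total weight of mixed triples is at most $\delta\beta_K+4\delta\beta_K+2\beta_K\le7\beta_K$. ∎

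## C Proofs

### C.1 Two elementary lemmas

**Lemma 1.** Let $Q$ be a sum of products $\lambda_u\lambda_v$ with $u\neq v$, taken with nonnegative weights of total $W$. Suppose the weights do not depend on the vote values, and each vote appears with total weight at most $\Lambda$. Then $\operatorname{Var}(Q\mid Y)\le2\Lambda W$.

*Proof.* Given $Y$, products with no common vote are independent, and every covariance is at most 1. Each product shares a vote with products of total weight at most $2\Lambda$. ∎

**Lemma 2.** Let $0<\epsilon\le1/4$ and $\mu_\pm=\frac12\exp(\pm\epsilon)$.

- (i) The KL divergence between $\pm1$ variables with means $\mu_+$ and $\mu_-$ is at most $2\epsilon^2$, in either order.
- (ii) Suppose two admissible models have $\theta_i=\mu_+$ and $\theta_i=\mu_-$, and their observations have KL divergence at most $1/8$. Then the minimax error is at least $\epsilon/4$.

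*Proof.* KL is bounded by the $\chi^2$ divergence, which is at most $\sinh^2(\epsilon)/(1-\mu_+^2)\le2\epsilon^2$. This proves (i).

In (ii), Pinsker's inequality bounds the total variation distance by $1/4$. The two values of $a_i$ differ by $\frac12\sinh\epsilon\ge\epsilon/2$. An estimator with error below $\epsilon/4$ with probability $3/4$ under both models would force the total variation distance to be at least $1/2$. ∎

### C.2 Theorem 1 Lower Bound

Let $\delta=\delta_i(M)$. Choose $s$ with $s_i=1$ and $\Phi(s,K,\delta)\le1$ for all $K\in\mathcal K$.

**One random plan for all radii.** A *plan* assigns one of three actions to each vote $v$ with $s_v\ne0$:

- *reveal* it, at cost $\delta^2$;
- *mask* it with a set of points $U_v$ whose only vote is $v$, at cost $\delta K(\partial U_v)$;
- *scramble* it with a set of points $U_v$ whose votes are exactly $v$ and one opposed vote, at cost $K(\partial U_v)$.

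There are finitely many plans. The cost of each is affine in $K$, and the cheapest has cost $\Phi(s,K,\delta)$. By von Neumann's minimax theorem, some random plan has expected cost at most 1 under every $K_r$.

**Two models.** Put $\epsilon=\delta/4$. For $\sigma\in\{\pm1\}$, model $\sigma$ has parameters
$$\theta_j=\tfrac12\exp(\sigma s_j\epsilon)\in[1/4,3/4].$$
It generates labels as follows.

1. Draw the random plan.
2. Partition the union of the scrambling sets into *cells*, putting two points in the same cell when they belong to exactly the same scrambling sets. Give each cell an independent uniform label. Give all other points the label $+1$.
3. Consider each masked vote $v$ that lies outside all cells and has $\sigma s_v=1$. Independently, with probability $\frac12(1-\exp(-2\epsilon))\le\epsilon$, flip every label in $U_v$.

A mixed pair of points must cross the boundary of a scrambling set or of a flipped set. Hence $\mathbb E\beta_{K_r}$ is at most the expected cost of the plan under $K_r$. Both models are therefore $M$-Lipschitz.

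**The observations.** Condition on the plan. Flipping $U_v$ changes the label of no vote other than $v$. So the votes split into independent groups: one for each cell, and one for each vote outside the cells.

Each cell lies inside a scrambling set, so it has at most two votes. We check the groups in turn.

- A lone vote in a cell is uniform in both models.
- Two votes in a cell are opposed. In both models each has mean 0 and their product has mean $1/4$, which determines their joint law.
- A masked vote outside the cells has mean $\frac12\exp(-\epsilon)$ in both models.
- A vote with $s_v=0$ lies in no cell and has mean $1/2$ in both models.

Only the revealed votes outside the cells differ between the models. By Lemma 2(i), each contributes at most $2\epsilon^2=\delta^2/8$ to the KL divergence.

The expected number of revealed votes is at most $\delta^{-2}$. So the divergence is at most $1/8$, even if the estimator also sees the plan. Lemma 2(ii) gives $\mathcal E_i(M)\ge\delta/16$. ∎

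*Remark.* The constant background label in step 2 is not essential. Multiplying all labels by one independent uniform sign makes every label marginally balanced. Multiplying them by any fixed $M$-Lipschitz labeling gives the same lower bound around that labeling, with smoothness bound $2M$.

### C.3 Theorem 1 Upper Bound

We first show that if $\delta\le1$ and $\Phi_i(\delta)\ge4900$, then Algorithm 1 has error $O(m^3\delta)$ with probability at least $3/4$. Since $|\hat a_i-a_i|\le\frac14|\xi-2\log\theta_i|$, it suffices to bound the error of $\xi$.

**Links estimate products.** Consider a link $\{j,k\}$ of total weight $W\ge m^{-2}$. By Proposition 1(c), the weighted average in step 1 has conditional bias at most $2\delta\beta_K/W$ for $\theta_j\theta_k$. By Lemma 1, its conditional variance is at most $2\delta^2/W$.

By (1), its mean absolute error is at most $2m^2\delta+\sqrt2m\delta\le4m^2\delta$. The logarithm is 16-Lipschitz on $[1/16,1]$, so
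$$\mathbb E\,|\ell_{jk}-\log(\theta_j\theta_k)|\le64m^2\delta. \tag{3}$$
If every $\ell_{jk}$ were exact, a walk of length $t$ from $i$ to $j$ would have value $\log\theta_i-(-1)^t\log\theta_j$.

**Case 1: $\Gamma$ has an odd cycle.** In a breadth-first search from $i$, some link has both ends at the same depth. This gives an odd closed walk from $i$ of length at most $2m-1$. By (3), $\mathbb E|\xi-2\log\theta_i|\le128m^3\delta$, and Markov's inequality finishes this case.

**Case 2: $\Gamma$ is bipartite.** Let $s$ and $K$ be as in step 4, so that $\Phi(s,K,\delta)\ge4900$. Define
$$H_\tau=\sum_{e\text{ of type }\tau}h_e,\qquad H=\sum_{\tau\text{ opposed}}H_\tau .$$

*The opposed pairs carry enough triple weight.* Let $\phi_v$ be the term of $v$ in (2). For every $v$ with $s_v\ne0$, we claim that
$$
\sum_{e\ni v\text{ opposed}}h_e+\sum_{e\ni v\text{ not opposed}}w_e\ \ge\ \phi_v/2. \tag{4}
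$$
If $v$ lies in no opposed twin, the left side equals $b_v\ge\phi_v$. If $v$ lies in an opposed twin $e$, then $h_e\ge\min\{b_v/2,c_K(e)\}\ge\phi_v/2$. This proves (4).

Every link with an end in $\Gamma$ joins sources of opposite signs. So no type appearing in the second sum of (4) is a link, and each such type has weight less than $m^{-2}$. There are at most $m^2$ types, so their total weight is at most 1.

Summing (4) over $v$ counts each pair at most twice. Thus $2(H+1)\ge2450$, which gives
$$H\ge1224. \tag{5}$$

*The triples estimate a ratio.* For an opposed type $\tau=\{j,k\}$ with $s_j=1$, put
$$G_\tau=\sum_{e\text{ of type }\tau}\sum_zh_{e,z}\,\theta_zY_{e^+}Y_z .$$
Then $\mathbb E[A_\tau\mid Y]=\theta_jG_\tau$. Also, $\mathbb E[B_\tau\mid Y]$ differs from $\theta_kG_\tau$ only through mixed pairs $e$. By Proposition 1(c) and $h_e\le w_e$, the absolute differences sum to at most $2\delta\beta_K$ over all types.

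By Proposition 1(a), each vote has weight at most $4\delta^2$ in $A_\tau$ and in $B_\tau$. Lemma 1 bounds each conditional variance by $8\delta^2H_\tau$. Let
$$D=\sum_{\tau=\{j,k\}\text{ opposed}}\big(|A_\tau-\theta_jG_\tau|+|B_\tau-\theta_kG_\tau|\big).$$
By (1) and the Cauchy–Schwarz inequality,
$$\mathbb ED\le2\delta+2\sqrt8\,\delta\sum_\tau\sqrt{H_\tau}\le8m\delta\sqrt H. \tag{6}$$

Now work on the event $\beta_K\le20$, which has probability at least $19/20$. An unmixed triple contributes at least $h_{e,z}/4$ to $G_\tau$, and a mixed triple contributes at least $-3h_{e,z}/4$. By Proposition 1(c) and (5),
$$\sum_\tau G_\tau\ge H/4-7\beta_K\ge H/8 .$$
Some type therefore has $G_\tau\ge H/(8m^2)$. The type selected in step 5 maximizes $B_\tau$, so it satisfies
$$B_\tau\ge \frac{H}{32m^2}-D .$$

Since $\theta_j/\theta_k\le3$, every type satisfies $|A_\tau-(\theta_j/\theta_k)B_\tau|\le3D$. If $D\le H/(64m^2)$, dividing by $B_\tau$ gives
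$$|\hat\rho-\theta_j/\theta_k|\le192m^2D/H. \tag{7}$$
If $D>H/(64m^2)$, the right side of (7) exceeds 3, so (7) holds because of the clipping.

*Combining the estimates.* The tree path from $i$ to $j$ has even length, and the path from $i$ to $k$ has odd length. With exact inputs, $\xi$ would equal
$$\log(\theta_j/\theta_k)+\log(\theta_i/\theta_j)+\log(\theta_i\theta_k)=2\log\theta_i .$$
Let $\eta$ be the sum of the absolute errors of $\ell$ over all tree edges. The logarithm is 3-Lipschitz on $[1/3,3]$. So on the event $\beta_K\le20$,
$$|\xi-2\log\theta_i|\le2\eta+576m^2D/H .$$
By (3), (5) and (6), the right side has expectation $O(m^3\delta)$. It exceeds five times its expectation with probability at most $1/5$. The total failure probability is at most $1/20+1/5=1/4$.

**Choosing $\delta$.** Let $\delta_0=\delta_i(4900M)$. If $70\delta_0>1$, the claimed bound is trivial. Otherwise $\Phi_i(\delta_0)=1$ under the bound $4900M$.

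Replacing $4900M$ by $M$ multiplies every kernel by 4900. If we also replace $\delta_0$ by $\delta=70\delta_0$, every term in (2) grows by a factor of at least 4900. So $\Phi_i(\delta)\ge4900$ under the bound $M$, as required.

If $m=1$, there are no opposed votes, so $\Phi_1(t\delta)\ge t\,\Phi_1(\delta)$ for all $t\ge1$. We take $\delta=4900\,\delta_1(M)$. Again the bound is trivial if this exceeds 1. ∎

*Running time for one radius.* Here $\mathcal K$ has one element, so each $\delta$ requires two multiflow computations. The error analysis used only that Case 1 or (5) holds, and this can be checked without the vote values. We try $\delta=1,\frac12,\frac14,\dots$ down to $|V|^{-1/2}$ and keep the smallest value that passes. We return a constant if none passes. Every value of at least $70\delta_0$ passes, and $\delta_0\ge|V|^{-1/2}$, so the search loses at most a factor of 2.

### C.4 Corollary 1 Proof

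Put $c_l=\gamma_l/(M(r)|E_r|)$ and $T_k=\sum_{l\ge k}c_l$. Then $\Phi_1(\delta)=\sum_l\min\{\delta^2,\delta c_l\}$.

Suppose $\delta>k^{-1/2}+1/T_k$. If $c_k\ge\delta$, then $\Phi_1(\delta)\ge k\delta^2>1$. Otherwise $\Phi_1(\delta)\ge\delta T_k>1$. Hence $\delta_1(M)\le k^{-1/2}+1/T_k$ for every $k$.

Conversely, suppose $\delta=\delta_1(M)<1$, so that $\Phi_1(\delta)=1$. Take $k=\lceil1/(2\delta^2)\rceil$. The first $k-1$ terms sum to less than $1/2$, so $k\le|V|$ and $\delta T_k\ge1/2$. Thus $k^{-1/2}+1/T_k\le(\sqrt2+2)\delta$. The result now follows from Theorem 1. ∎

### C.5 Theorem 2 Upper Bound

We give an estimator for each term of $\psi$. The term 1 is trivial.

**Using overlap.** We may assume that $no$ exceeds a large constant. Choose two other sources $j,k$. With probability at least $0.9$, each of the three pairs among $i,j,k$ shares at least $no/2$ points. Each empirical product is then conditionally unbiased, with variance at most $2/(no)$.

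Clip the three products to $[1/16,1]$ and substitute them in
$$\theta_i^2=\frac{(\theta_i\theta_j)(\theta_i\theta_k)}{\theta_j\theta_k}.$$
This is the triplet method, and Chebyshev's inequality gives error $O(1/\sqrt{no})$.

**Using the embedding.** If $\kappa\ge1/q$ and $nLq<640$, then $N=nLq<640$ and the bound $O(1/\sqrt N)$ is trivial. So assume $nLq\ge640$. Let $p\ge q$ be the probability that two points are close.

At each point where source $i$ abstains, split the close votes of source $i$ into disjoint pairs, leaving at most one unused. Do this without reading their values. Let $W$ be the total number of pairs, counted with multiplicity. We estimate $\theta_i^2$ by the average of $\lambda_u\lambda_v$ over these pairs.

Let $F$ count the close pairs of points on which source $i$ votes exactly once. Then $\mathbb EF\ge n^2Lp/4$. Each indicator in $F$ is independent of all but at most $2n$ of the indicators, so $\operatorname{Var}F\le2n\,\mathbb EF$. Hence
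$$\Pr(F<\mathbb EF/2)\le\frac{32}{nLp}\le\frac1{20}.$$
Outside this event, $F\ge n^2Lp/8\ge80n$, and so
$$W\ge(F-n)/2\ge n^2Lp/32 .$$

By Markov's inequality, with probability at least $0.9$ there are at most $10n^2p$ close pairs of points, of which at most $10n^2Mp$ are mixed. Condition on all these events.

Each of our $W$ pairs is joined by a path of two edges through an abstained point. These paths are edge-disjoint. The conditional bias is therefore at most $20n^2Mp/W\le640M/L$.

Let $\Delta\le n$ be the maximum degree in $E_r$. The neighborhood of a vertex of degree $\Delta$ has independence number at most $\kappa$. By Turán's theorem, it spans at least $(\Delta^2/\kappa-\Delta)/2$ edges. Adding the $\Delta$ edges at the vertex gives $|E_r|\ge\Delta^2/(2\kappa)$. Thus
$$\Delta\le n\min\{1,\sqrt{20\kappa p}\}.$$

Each vote lies in at most $\Delta$ of our pairs. Lemma 1 bounds the conditional variance of the average by $2\Delta/W\le300/N$.

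Apply Chebyshev's inequality with failure probability $1/20$. Then clip the average to $[1/16,1]$ and take its square root. The error is $O(M/L+1/\sqrt N)$ with probability at least $4/5$. ∎

### C.6 Theorem 2 Lower Bound

**The distribution.** Put
$$J=\min\{\kappa,\lfloor1/(16q)\rfloor\},\qquad t=\sqrt{q/J},\qquad g=2Lt .$$
Since $J\ge\min\{\kappa,1/(32q)\}$ and $L\le1/8$, these satisfy
$$Jt\le\tfrac14,\qquad 2g\le\tfrac12Jt,\qquad gJt=2Lq,\qquad ng\le12N .$$

A *star* in Euclidean $\mathbb R^J$ consists of a hub and $J$ leaves, placed at distance $r$ from the hub in orthogonal directions. Each leaf has mass $t$ and no votes. The hub carries mass $g$ on which only source $i$ votes, and mass $g$ on which exactly the other sources vote.

Take two distant stars, one for each label. Their total mass is at most $3Jt\le3/4$. Spread the remaining mass evenly over distant locations, half with each label. Use enough locations that they contribute at most $q$ to the close-pair probability $p$. All sources vote on an evenly spread portion of this mass, of total $o$. No source votes on the rest.

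Pairs at the same leaf contribute $2Jt^2=2q$ to $p$. Pairs involving a hub contribute at most $8g(Jt+2g)\le24Lq\le3q$. Hence $2q\le p\le6q$.

For each source, the close pairs on which it votes exactly once have probability at least $4gJt=8Lq\ge Lp$. No close pair is mixed. Every overlap is at least $o$, and condition 5 holds because $J\le\kappa$. By symmetry, the label is balanced and independent of the abstentions.

We compare $\theta_i=\frac12\exp(\epsilon)$ with $\theta_i=\frac12\exp(-\epsilon)$. All other sources have $\theta_j=1/2$.

**The sampling term.** Source $i$ has coverage $o+2g$. By Lemma 2(i), the KL divergence between the two samples is at most $2\epsilon^2n(o+2g)$. Take
$$\epsilon=\tfrac14\min\{1,(n(o+2g))^{-1/2}\}.$$
Lemma 2(ii) and $ng\le12N$ give
$$\mathcal E^{\rm iid}\ge c\min\{1,(no)^{-1/2},N^{-1/2}\}. \tag{8}$$

**The bias term.** Assume $M>0$, since otherwise (9) below is trivial. Modify the model with the larger accuracy. At each sampled point where only source $i$ votes, flip the label independently with probability $\frac12(1-\exp(-2\epsilon))\le\epsilon$.

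The votes at each hub now have the same law in both models. Only the points where all sources vote distinguish them, so the KL divergence is at most $2\epsilon^2no$. The symmetry between the two labels is preserved.

A mixed close pair must contain a flipped point. Its probability is therefore at most
$$2\cdot2g\epsilon\,(Jt+2g)\le12\epsilon Lq\le6\epsilon Lp .$$
So the modified model is admissible when $\epsilon\le M/(6L)$. Take $\epsilon=\min\{\frac14,\frac14(no)^{-1/2},M/(6L)\}$. Lemma 2(ii) gives
$$\mathcal E^{\rm iid}\ge c\min\{1,(no)^{-1/2},M/L\}. \tag{9}$$

The larger of the two minima in (8) and (9) is at least $\psi/2$. ∎

### C.7 Proposition 2 Proof

Take $n/2$ voted points, and give each its own unvoted companion at distance $r$. Choose a perfect matching of the companions, and put matched companions at distance $r$. Set all other distances between distinct points to $2r$. This defines a metric, and the family consists of all choices of the matching.

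The graph $E_r$ consists of $n/4$ disjoint paths with three edges each. So $M|E_r|=1$ and every $\gamma_k$ equals 1. Corollary 1 with $k=n/4$ gives $\mathcal E_1(M)=O(n^{-1/2})$.

Now give the voted points independent uniform labels, and copy each label to the companion. Choose a matching with at most one mixed edge. Every resulting labeling is $M$-Lipschitz for its dataset.

The distances to voted points do not depend on the matching. The vote values are independent and uniform, whatever the accuracy. So the estimator's input has the same law for $a_1=5/8$ and $a_1=7/8$.

For one of these two accuracies, the estimator therefore errs by at least $1/8$ with probability at least $1/2$. By averaging, the same holds for some fixed labeling and its matching. ∎
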